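# When Is the Accuracy–Invariance Bound Attainable? Symmetry, Tails and Cell-wise Alignment

Claude

*Autonomous unpublished manuscript*

## Abstract

A representation that predicts a target while hiding an attribute faces a trade-off. For squared loss, Zhao et al. (2022) bounded this trade-off using only a covariance matrix. They showed that the bound is attained for Gaussian features and left its tightness for other distributions open. We answer this question. Their condition for tightness holds exactly for elliptical distributions and, in dimension at least two, for no others. Our main theorem shows that it nevertheless holds **up to a dimension-free constant for every subgaussian distribution**. In particular, any number of attributes can be hidden exactly from all nonlinear least-squares predictors, while retaining a constant fraction of the explained variance that linear erasure promises. No density, symmetry or independence is assumed. The tail condition is sharp: for tails $\exp(-t^\alpha)$ with $\alpha<2$, the attainable fraction can vanish polynomially in the target dimension. The proof removes leakage by aligning distributions inside cells, without leaving the set of feasible representations.

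## 1 Introduction

Invariant representation learning seeks an encoding $Z$ of an input $X$ that predicts a target $Y$ but not an attribute $A$. The attribute may be a domain label, a protected characteristic or a concept to be erased. Work on this problem falls into three families.

*Adversarial learning* trains the encoder against a predictor of $A$ (Ganin et al., 2016; Edwards & Storkey, 2016). It handles nonlinear leakage, but does not say how much accuracy can survive.

*Linear erasure* removes the directions correlated with $A$ (Sadeghi et al., 2019; Belrose et al., 2023). It has spectral solutions, whose guarantees cover a prescribed linear or kernel class of adversaries.

*Distribution alignment* transports the conditional laws given $A$ to a common law (Chzhen et al., 2020; Le Gouic et al., 2020). It gives full independence, which can be far more expensive than invariance under squared loss.

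Zhao et al. (2022) asked which pairs of accuracy and invariance are achievable by any method. For regression they proved a spectral upper bound on the frontier. They showed that it is tight under a *regularity* condition: every positive semidefinite matrix below the feature covariance is the covariance of some conditional mean of the features. They verified this condition for Gaussians. For other distributions, their results do not say whether the bound is even of the right order.

One step of our construction resembles an idea that Vuong et al. (2025) introduced for domain generalization. They observe that global alignment can violate a condition that every solution must satisfy. They therefore align inside cells chosen so that the conflicting marginals already agree. Our construction preserves a different necessary condition, domination in convex order.

**Table 1: Conditions for attaining the spectral bound.**

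| Condition on the whitened features | Type | Conclusion |
|---|---|---|
| One linear conditional mean (3.1) | Necessary and sufficient | One point of the scalar frontier is attained |
| Spherical symmetry, dimension $\ge2$ (3.1) | Necessary and sufficient | Regularity |
| **Subgaussian tails (3.3)** | **Sufficient** | **Regularity up to a dimension-free constant** |
| Tails $\exp(-t^\alpha)$, $\alpha<2$ (3.4) | Not sufficient | The gap can be polynomial |

Our contributions are the following.

**1. Exact tightness.** We characterize regularity, and tightness at each point of the scalar frontier (Section 3.1). This part is elementary and close to results in information design.

**2. Tightness up to a constant.** We prove that all subgaussian laws are regular up to a dimension-free factor, and that heavier tails do not suffice (Section 3.2). These are the main results. To our knowledge, no dimension-free guarantee was known for this class.

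**3. Cell-wise alignment.** We give a construction that turns approximate invariance into exact invariance at a summable cost (Section 5).

## 2 Preliminaries

We write $|\cdot|$ for the Euclidean norm, $\|\cdot\|_{\rm op}$ for the operator norm, and $\preceq$ for the semidefinite order. We set $[0,cI]=\{M:0\preceq M\preceq cI\}$. For random vectors, $m\le_{\rm cx}\xi$ means that $\mathbb E\psi(m)\le\mathbb E\psi(\xi)$ for every convex $\psi$.

### 2.1 The regression setting

Let $Y$ and $A$ be centered, square-integrable vectors of any finite dimensions. A *representation* $Z$ is a possibly randomized function of $X$. Its accuracy and leakage are

$$\operatorname{acc}(Z)=\mathbb E\,|\mathbb E[Y\mid Z]|^2,\qquad \operatorname{leak}(Z)=\mathbb E\,|\mathbb E[A\mid Z]|^2 .$$

These are the variances explained by the best unrestricted predictors.

Choose features $\xi=\xi(X)\in\mathbb R^n$ such that

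$$\mathbb E\xi=0,\qquad \operatorname{Cov}\xi=I,\qquad \mathbb E[Y\mid X]=B_Y\xi,\qquad \mathbb E[A\mid X]=B_A\xi .$$

Whitening the two regression functions jointly always gives such features. With $M(Z)=\operatorname{Cov}\mathbb E[\xi\mid Z]$, accuracy is $\operatorname{tr}(B_YM(Z)B_Y^\top)$ and leakage is $\operatorname{tr}(B_AM(Z)B_A^\top)$. The trade-off is thus determined by

$$\mathcal M(\xi)=\{M(Z): Z\text{ is a representation}\}\subseteq[0,I].$$

The *true frontier* is

$$\operatorname{Acc}(\tau)=\max\{\operatorname{tr}(B_YMB_Y^\top): M\in\mathcal M(\xi),\ \operatorname{tr}(B_AMB_A^\top)\le\tau\}.$$

The *spectral bound* $\operatorname{Spec}(\tau)$ is the same maximum with $\mathcal M(\xi)$ replaced by $[0,I]$. In this notation, regularity means $\mathcal M(\xi)=[0,I]$.

In the *scalar case*, $n=2$ and the regression functions are $\langle b,\xi\rangle$ and $\langle a,\xi\rangle$, for unit vectors with $\varrho=\langle a,b\rangle\in[0,1)$. The bound of Zhao et al. (2022, Theorem 5.3) then reads

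$$\operatorname{Spec}(\tau)=\Big(\varrho\sqrt\tau+\sqrt{(1-\varrho^2)(1-\tau)}\Big)^2,\qquad 0\le\tau\le\varrho^2 .$$

Let $v_\tau$ be the unit vector with $\langle v_\tau,a\rangle=\sqrt\tau$ and $\langle v_\tau,b\rangle=\sqrt{\operatorname{Spec}(\tau)}$.

### 2.2 Assumption on the tails

**Assumption 2.1** (Subgaussian features). For all $v\in\mathbb R^n$, $\ \mathbb E e^{\langle v,\xi\rangle}\le e^{K^2|v|^2/2}$.

Necessarily $K\ge1$. The assumption allows discrete and asymmetric laws with dependent coordinates. It is used only where stated.

## 3 Necessary and Sufficient Conditions for Tightness

### 3.1 Exact tightness

**Theorem 3.1** (Exact tightness).

1. An orthogonal projection $P$ belongs to $\mathcal M(\xi)$ if and only if $\mathbb E[\xi\mid P\xi]=P\xi$.
2. For $n\ge2$, $\xi$ is regular if and only if its law is spherically symmetric.
3. In the scalar case with $0\le\tau\le\varrho^2$, we have $\operatorname{Acc}(\tau)=\operatorname{Spec}(\tau)$ if and only if $\mathbb E[\xi\mid\langle v_\tau,\xi\rangle]=\langle v_\tau,\xi\rangle v_\tau$.

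(Proof in Appendix A.1.)

Before whitening, part 2 says that the features are elliptical. Exact regularity is therefore exceptional, and the useful question is how much is lost without it. For scalars, a fourth moment determines the worst case up to a factor of two.

**Proposition 3.2** (Scalar gap). In the scalar case, suppose $\mathbb E\langle v,\xi\rangle^4\le Q$ for all unit $v$. Then $\operatorname{Acc}(\tau)\ge\operatorname{Spec}(\tau)/Q$ for all $\tau\ge0$. For every $Q\ge4$, some such law has $\operatorname{Acc}(0)\le2\operatorname{Spec}(0)/Q$. (Proof in Appendix A.1.)

The proof releases one bit about one direction. Mixing such representations over $d$ target directions loses a factor of $d$. The next theorem removes this loss.

### 3.2 Tightness up to a constant

**Theorem 3.3** (Main theorem). There is a universal $c>0$ such that, under Assumption 2.1 and in every dimension,

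$$[0,\,cK^{-6}I]\ \subseteq\ \mathcal M(\xi)\ \subseteq\ [0,I].$$

Consequently, for all $B_Y$, $B_A$ and $\tau\ge0$,

$$cK^{-6}\operatorname{Spec}(\tau)\le\operatorname{Acc}(\tau)\le\operatorname{Spec}(\tau).$$

(Proof in Appendices A.2–A.4.)

Every matrix in the smaller interval is attained exactly, including singular ones. The theorem therefore covers perfect invariance, $\tau=0$, even when the attributes greatly outnumber the targets.

**Theorem 3.4** (The tail condition is needed). There is a universal constant $C$ for which the following hold.

1. Let $1\le\alpha<2$ and let $d$ be sufficiently large. There is a centered vector $X=\xi=(Y,A)$ with identity covariance and $Y\in\mathbb R^d$ such that $\mathbb E\exp(|\langle v,\xi\rangle|^\alpha/C)\le2$ for all unit $v$, yet
$$\operatorname{Spec}(0)=d,\qquad \operatorname{Acc}(0)\le Cd^{\alpha/2}.$$
2. For each $K\ge2$, some law satisfying Assumption 2.1 has $\operatorname{Spec}(0)=1$ and $\operatorname{Acc}(0)\le2K^{-2}$.

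(Proof in Appendix A.5.)

Among the tail classes $\exp(-t^\alpha)$, a dimension-free guarantee thus holds precisely when $\alpha\ge2$. Polynomial dependence on $K$ is also unavoidable.

## 4 Existing Approaches in Light of These Conditions

### 4.1 Linear erasure

Let $P$ project onto $\ker B_A$. The representation $P\xi$ is uncorrelated with $A$, and a linear read-out from it explains variance $\operatorname{Spec}(0)$. A nonlinear adversary may still predict $A$ from $P\xi$. Theorem 3.3 shows that defeating every such adversary costs only a constant factor for subgaussian features. If the coordinates of $A$ are binary, the resulting representation is independent of each coordinate separately.

### 4.2 Distribution alignment

Full independence from the vector $A$ cannot give Theorem 3.3. Let $X=\xi$ be uniform on $\{\pm1\}^n$ with $n\ge2$. Take a unit vector $v$ that is parallel to no difference of two vertices, and put $Y=\langle v,\xi\rangle$ and $A=(I-vv^\top)\xi$. Then $A$ determines $X$, so every representation independent of $A$ has accuracy zero. Here $K=1$ and $\operatorname{Spec}(0)=1$.

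### 4.3 Information design

Maximizing a quadratic function of a posterior mean is a Bayesian persuasion problem (Rayo & Segal, 2010). Tamura (2018) obtained the semidefinite bound in that setting, and its attainment by linear signals under Gaussian or elliptical priors. Kramkov & Xu (2022) and Dworczak & Kolotilin (2024) give exact dual descriptions, and the latter also characterize when linear disclosure is optimal in the plane.

Theorem 3.1 is close to these results, and part 2 rests on Eaton's (1986) characterization of spherical laws. Theorems 3.3 and 3.4 quantify the gap that remains when linear disclosure fails.

## 5 Cell-wise Alignment

A conditional mean $m=\mathbb E[\xi\mid Z]$ must satisfy $m\le_{\rm cx}\xi$. Conversely, by Strassen's (1965) theorem, every law satisfying this condition is the law of such a conditional mean. Projecting away the unwanted coordinates of $m$ can break the condition, whereas averaging with another feasible vector preserves it. We therefore cancel leakage by averaging.

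**Notation.** Split vectors as $m=(m_\parallel,m_\perp)\in\mathbb R^d\times\mathbb R^{n-d}$, where the second block is to be hidden. Fix $W=\operatorname{diag}(w_1,\dots,w_d)\succ0$ with $\operatorname{tr}W=1$.

We regard vectors as functions of $g\sim\gamma=N(0,I_d)$ and expand them as $f=\sum_\nu f_\nu h_\nu$ in the orthonormal Hermite basis. Write $|\nu|=\sum_i\nu_i$ and $\ell(\nu)=\sum_i\nu_i/w_i$. For centered functions, define

$$\|y\|_W^2=\mathbb E\langle y,Wy\rangle,\qquad \|f\|_-^2=\sum_{\nu\ne0}\frac{|f_\nu|^2}{\ell(\nu)} .$$

We aim for $m_\parallel\approx g$ in the first norm and measure leakage in the second. Throughout this section, Assumption 2.1 holds and $L=36K^3$.

The first lemma realizes a linear function of $g$ with a small error.

**Lemma 5.1** (Linear alignment). Let $0<\eta\le1$. For each $U\in\mathbb R^{n\times d}$ with $\|U\|_{\rm op}\le1$ there is a centered function $R_U$, jointly measurable in $U$ and its argument, such that

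$$Ug+R_U(g)\le_{\rm cx}(L/\eta)\,\xi,\qquad \|R_U\|_-\le\eta,\qquad \|(R_U)_\parallel\|_W\le\eta .$$

The remaining leakage is nonlinear. The following property lets us treat it as linear within cells.

**Definition 5.2.** A centered $r\in L^2(\gamma;\mathbb R^{n-d})$ is *$\sigma$-tame* if both conditions below hold.

- There is a matrix field $U$ with $\|U(x)\|_{\rm op}\le\sigma$ almost everywhere, such that $\mathbb E\langle r,\varphi\rangle=\mathbb E\langle U,\nabla\varphi\rangle$ for every polynomial map $\varphi$.
- $\sum_{\nu\ne0}|\nu|\,|r_\nu|^2/\ell(\nu)\le\sigma^2$.

**Lemma 5.3** (Cell-wise alignment). If $r$ is $\sigma$-tame and $0<\delta<1$, there is a centered $q\in L^2(\gamma;\mathbb R^n)$ with

$$q\le_{\rm cx}(L\sigma/\delta^3)\,\xi,\qquad \|q_\parallel\|_W\le\sigma\delta,\qquad \|r+q_\perp\|_-\le2\sigma\delta .$$

The cells are indexed by a noisy copy $x$ of $g$. In cell $x$ we apply Lemma 5.1 to a rescaling of $-U(x)$. Every cell uses the same marginal law of $\xi$, so the separate alignments combine into a feasible vector. This is the counterpart of the subspace alignment of Vuong et al. (2025).

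The new error need not be tame. We restore tameness by re-optimizing. Let $\Psi$ be the class of $C^2$ functions on $\mathbb R^n$ whose Hessians lie between two positive multiples of $I$.

**Lemma 5.4** (Optimal leakage is tame). For $\psi\in\Psi$ and $\Lambda>0$, the functional

$$\mathbb E\psi(m)+\|m_\parallel-g\|_W^2+\Lambda^2\|m_\perp\|_-^2$$

has a unique minimizer among centered $m\in L^2(\gamma;\mathbb R^n)$. Its component $m_\perp$ is $1/(2\Lambda)$-tame.

The tameness bound does not depend on $\psi$, $W$ or the dimensions. To prove Theorem 3.3, we alternate Lemmas 5.3 and 5.4 while doubling $\Lambda$. The corrections shrink geometrically, and the leakage vanishes in the limit.

## 6 Conclusion

The regularity condition behind the spectral accuracy–invariance bound holds exactly only under elliptical symmetry. It holds up to a dimension-free factor under subgaussian tails, and can fail by an unbounded factor under heavier ones.

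Our results concern population distributions and randomized representations, and we do not give an efficient training algorithm. The universal constant is not optimized. The best exponent of $K$ lies between 2 and 6 and remains undetermined.

## Appendix A: Proofs

We use three consequences of Jensen's inequality. The relation $m\le_{\rm cx}\xi$ is preserved by mixing laws of $m$. It is preserved by taking conditional expectations of $m$. Finally, $t\xi\le_{\rm cx}\xi$ for $0\le t\le1$, because $\xi$ is centered.

**Lemma A.1.** $\mathcal M(\xi)=\{\operatorname{Cov}m: m\le_{\rm cx}\xi\}$, and this set is convex and compact.

*Proof.* Jensen's inequality gives one inclusion. Strassen's theorem states that $m\le_{\rm cx}\xi$ implies a coupling with $\mathbb E[\xi\mid m]=m$. Drawing $Z$ from the conditional law of $m$ given $\xi(X)$ gives the other inclusion.

The dominated laws form a convex set. Their second moments are uniformly integrable, since $\mathbb E(|m|^2-t)_+\le\mathbb E(|\xi|^2-t)_+$. Hence this set of centered laws is weakly compact, and covariance is affine and continuous on it. ∎

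### A.1 Exact tightness and the scalar case

**Proof of Theorem 3.1.**

*Part 1.* Suppose $m=\mathbb E[\xi\mid Z]$ has covariance $P$. Then $(I-P)m=0$, and $\mathbb E|P\xi-Pm|^2=\operatorname{tr}P-\operatorname{tr}P=0$. So $m=P\xi$, and the tower property gives $\mathbb E[\xi\mid P\xi]=P\xi$. For the converse, take $Z=P\xi$.

*Part 2.* A spherical law is invariant under the reflection $2P-I$, so it satisfies the condition of part 1 for every $P$. The convex hull of the projections is $[0,I]$, which gives regularity.

Conversely, regularity and part 1 give $\mathbb E[\langle u,\xi\rangle e^{i\langle v,\xi\rangle}]=0$ whenever $u\perp v$. The characteristic function therefore has zero tangential derivative on every sphere about the origin. These spheres are connected for $n\ge2$, so the characteristic function is radial.

*Part 3.* By part 1, it suffices to show that $v_\tau v_\tau^\top$ is the unique optimizer defining $\operatorname{Spec}(\tau)$. Choose coordinates with $b=(1,0)$ and $a=(\cos\omega,\sin\omega)$, where $0<\omega\le\pi/2$. Then $v_\tau=(\cos s,-\sin s)$, where $\cos(\omega+s)=\sqrt\tau$ and $0\le s\le\pi/2-\omega$.

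For $0<\tau<\varrho^2$, put

$$S=bb^\top-\frac{\sin2s}{\sin2(\omega+s)}\,aa^\top .$$

The multiplier is positive, so $\det S<0$. Direct calculation shows that $v_\tau$ is an eigenvector with eigenvalue $\cos s\sin\omega/\sin(\omega+s)>0$. Thus $v_\tau v_\tau^\top$ uniquely maximizes $\operatorname{tr}(SM)$ on $[0,I]$. Its leakage is exactly $\tau$, so it is also the unique constrained optimizer.

For $\tau=0$, feasibility forces $Ma=0$, and uniqueness follows. For $\tau=\varrho^2$, accuracy one forces $Mb=b$, and the leakage constraint then forces $M=bb^\top$. ∎

**Proof of Proposition 3.2.** Hölder's inequality gives $\mathbb E|\langle v,\xi\rangle|\ge Q^{-1/2}$ for unit $v$. The compact convex set $\{\mathbb E[s(\xi)\xi]:|s|\le1\}$ has support function $v\mapsto\mathbb E|\langle v,\xi\rangle|$. It therefore contains $Q^{-1/2}v_\tau$.

Take the corresponding $s$, and draw $Z\in\{\pm1\}$ with conditional mean $s(\xi)$. With $\pi_\pm=\Pr(Z=\pm1)$,

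$$\mathbb E[\xi\mid Z=\pm1]=\pm\frac{v_\tau}{2\pi_\pm\sqrt Q},\qquad M(Z)=\frac{v_\tau v_\tau^\top}{4\pi_+\pi_-Q}.$$

Since $4\pi_+\pi_-\le1$, convexity gives $v_\tau v_\tau^\top/Q\in\mathcal M(\xi)$. This proves the bound for $\tau\le\varrho^2$. Beyond that point $\operatorname{Spec}$ is constant and $\operatorname{Acc}$ is nondecreasing.

For the example, let $B\sim\operatorname{Bernoulli}(p)$ with $p\le1/2$, and let $\varepsilon$ be an independent sign. Put

$$X=\xi=(Y,A)=\Big(\frac{B\varepsilon}{\sqrt p},\ \frac{B-p}{\sqrt{p(1-p)}}\Big).\tag{1}$$

This vector is centered, has identity covariance, and satisfies $|\xi|^2\le2/p$. Its fourth moments in unit directions are therefore at most $2/p$. Zero leakage forces $\Pr(B=1\mid Z)=p$, whence $|\mathbb E[Y\mid Z]|\le\sqrt p$. So $\operatorname{Acc}(0)\le p$, while $\operatorname{Spec}(0)=1$. Take $p=2/Q$. ∎

### A.2 Linear alignment

Assumption 2.1 enters only through the inequality

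$$\mathbb E\,|\mathbb E[\xi\mid T]|^2\le2K^2\,I(\xi;T),\tag{2}$$

valid for any random variable $T$, where $I(\cdot\,;\cdot)$ is mutual information. To see it, let $\mu$ be the law of $\xi$. The Donsker–Varadhan inequality gives $\langle v,\mathbb E_{\mu'}\xi\rangle\le\mathrm{KL}(\mu'\|\mu)+K^2|v|^2/2$ for every law $\mu'$. Optimize over $v$ and average over the conditional laws given $T$.

**Lemma A.2.** There is a coupling of $\xi$ with $G\sim N(0,I_n)$ such that $\mathbb E\,\xi G^\top=\kappa I$, where $\kappa=1/(3K)$.

Up to the constant, this also follows from van Handel's (2025) convex-order form of Talagrand's comparison theorem. We give a direct proof.

*Proof.* The cross-covariances of all couplings form a compact convex set. Let $H=\sum_ib_iu_iv_i^\top$ be a singular value decomposition of an arbitrary $n\times n$ matrix, with $b_1\ge\dots\ge b_n\ge0$. Since $\operatorname{tr}H\le\sum_ib_i$, it suffices by separation to find a coupling with $\langle H,\mathbb E\xi G^\top\rangle\ge\kappa\sum_ib_i$.

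Write $\xi_i=\langle u_i,\xi\rangle$ and $t=1/(3K^2)$. With an independent Brownian motion $B$, observe the coordinates in turn:

$$O_s=B_s+\int_0^s\xi_{\lceil u/t\rceil}\,du,\qquad 0\le s\le nt .$$

Let $\mathcal F_s$ be the filtration of $O$. The innovation process

$$N_s=O_s-\int_0^s\mathbb E[\xi_{\lceil u/t\rceil}\mid\mathcal F_u]\,du$$

is a continuous martingale with quadratic variation $s$, hence a Brownian motion. The variables $G_i=(N_{it}-N_{(i-1)t})/\sqrt t$ are therefore independent standard Gaussians. For $i\le j$,

$$\mathbb E\,\xi_iG_i=\frac1{\sqrt t}\int_{(i-1)t}^{it}\mathbb E\operatorname{Var}(\xi_i\mid\mathcal F_s)\,ds\ \ge\ \sqrt t\;\mathbb E\operatorname{Var}(\xi_i\mid\mathcal F_{jt}).$$

The increments of $O$ over the first $j$ time slots are sufficient for $\xi$. Hence $I(\xi;\mathcal F_{jt})\le\frac j2\log(1+t)\le jt/2$. By (2),

$$\sum_{i\le j}\mathbb E\,\xi_iG_i\ge\sqrt t\,(j-K^2jt)\ge\kappa j\qquad\text{for every }j .$$

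Summation by parts gives $\sum_ib_i\mathbb E\xi_iG_i\ge\kappa\sum_ib_i$. Take $G=\sum_iG_iv_i$. ∎

For $0\le c\le1$, the Gaussian noise operator is

$$T_cf(x)=\mathbb Ef\big(cx+\sqrt{1-c^2}\,g\big)=\sum_\nu c^{|\nu|}f_\nu h_\nu(x).$$

Using it to suppress higher-order terms of a subgaussian system is familiar from Pisier (2017).

**Proof of Lemma 5.1.** Take $(\xi,G)$ from Lemma A.2 and an independent $G'\sim N(0,I_d)$. Set

$$g=\tfrac12U^\top G+\big(I-\tfrac14U^\top U\big)^{1/2}G',\qquad f(x)=\mathbb E[\xi\mid g=x].$$

Then $g\sim\gamma$. Bayes' formula with the Gaussian density of $g$ given $G$ gives a version of $f$ that is jointly measurable in $(U,x)$. The function $f$ is centered, and its degree-one part is $\kappa Ux/2$.

For $S\subseteq\{1,\dots,d\}$, the conditional covariance of $g_S$ given $G$ is at least $\frac34I$. Therefore

$$I(\xi;g_S)\le I(G;g_S)\le\tfrac{|S|}2\log\tfrac43\le\tfrac{|S|}2 .$$

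By (2), $\sum_{\operatorname{supp}\nu\subseteq S}|f_\nu|^2\le K^2|S|$.

Put $S_t=\{i:w_i>t\}$. Since $1/\ell(\nu)\le\min_{i\in\operatorname{supp}\nu}w_i$,

$$\|f\|_-^2\le\int_0^\infty\sum_{\operatorname{supp}\nu\subseteq S_t}|f_\nu|^2\,dt\le K^2\int_0^\infty|S_t|\,dt=K^2 .$$

Also $\operatorname{Cov}f\preceq I$, so $\|f_\parallel\|_W\le1\le K$.

Let $\rho=\eta/(12K^2)$ and define $R_U(x)=(\rho\kappa)^{-1}T_{2\rho}f(x)-Ux$. We have $T_{2\rho}f\le_{\rm cx}f\le_{\rm cx}\xi$ and $(\rho\kappa)^{-1}=L/\eta$, which gives the domination.

The function $R_U$ contains only degrees two and higher. Each of its coefficients is the corresponding coefficient of $f$ multiplied by at most $4\rho/\kappa=\eta/K$. Both norms are diagonal in the Hermite basis, so both bounds follow. ∎

### A.3 Cancelling and taming the leakage

The dual norm of $\|\cdot\|_-$ is given by

$$\|\varphi\|_+^2=\sum_\nu\ell(\nu)|\varphi_\nu|^2=\mathbb E\operatorname{tr}(\nabla\varphi\,W^{-1}\nabla\varphi^\top).$$

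**Proof of Lemma 5.3.** Put $c=\sqrt{1-\delta^2}$ and write $g=cx+\delta x'$, with $x,x'$ independent standard Gaussians. Let $U$ be the field in Definition 5.2. Let $\widetilde U(x)$ be the $n\times d$ matrix with upper block zero and lower block $-U(x)/\sigma$. Apply Lemma 5.1 with $\eta=\delta^2$, and define

$$q(g)=\frac\sigma\delta\,\mathbb E\big[\widetilde U(x)x'+R_{\widetilde U(x)}(x')\ \big|\ g\big].$$

*Step 1: feasibility.* Given $x$, the vector inside the expectation is dominated by $(L/\delta^2)\xi$. Mixing over $x$ and conditioning on $g$ gives $q\le_{\rm cx}(L\sigma/\delta^3)\xi$. In particular, $q$ is centered and square-integrable.

*Step 2: the linear part.* Let $\varphi$ be a polynomial map. Gaussian integration by parts in $x'$ and the identity $\nabla T_c=cT_c\nabla$ give

$$\mathbb E\langle\varphi(g),U(x)x'\rangle=\delta\,\mathbb E\langle T_c\nabla\varphi,U\rangle=\frac\delta c\,\mathbb E\langle T_c\varphi,r\rangle .$$

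Since $T_c$ is self-adjoint, $\mathbb E[U(x)x'\mid g]=(\delta/c)T_cr$. Hence

$$q=(0,-c^{-1}T_cr)+e,\qquad e=\frac\sigma\delta\,\mathbb E[R_{\widetilde U(x)}(x')\mid g].$$

For $j\ge1$ we have $(1-c^{j-1})^2\le j(1-c)\le j\delta^2$. The second tameness condition therefore gives $\|r-c^{-1}T_cr\|_-\le\sigma\delta$.

*Step 3: the error.* Jensen's inequality gives $\|q_\parallel\|_W=\|e_\parallel\|_W\le(\sigma/\delta)\delta^2=\sigma\delta$.

For a polynomial map $\varphi$, put $\varphi_x(x')=\varphi(cx+\delta x')$. Then $\mathbb E_x\|\varphi_x\|_+^2=\delta^2\|\varphi\|_+^2$. Applying duality inside each cell,

$$\mathbb E\langle e_\perp,\varphi\rangle\le\frac\sigma\delta\,\mathbb E_x\big[\|R_{\widetilde U(x)}\|_-\,\|\varphi_x\|_+\big]\le\sigma\delta^2\|\varphi\|_+ .$$

So $\|e_\perp\|_-\le\sigma\delta^2$. Together with Step 2, this gives $\|r+q_\perp\|_-\le2\sigma\delta$. ∎

The next proof combines monotonicity of $\nabla\psi$ with the gradient commutation of Bakry & Émery (1985). It is motivated by the fact that Wasserstein projections onto convex-order constraints are given by contractions (Gozlan & Juillet, 2020).

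**Proof of Lemma 5.4.** The functional is strongly convex and differentiable on the centered subspace of $L^2$. It therefore has a unique minimizer $m=(y,r)$.

Let $\mathcal L=\sum_iw_i^{-1}(x_i\partial_i-\partial_i^2)$, so that $\mathcal Lh_\nu=\ell(\nu)h_\nu$. Put $\beta=\mathcal L^{-1}r$. Write $H^k$ for the Gaussian Sobolev space $\{f:\sum_\nu(1+|\nu|)^k|f_\nu|^2<\infty\}$. Then $\beta\in H^2$.

*Step 1: a pointwise inequality.* The first-order condition is

$$\nabla\psi(m)+2(Wy,0)=z+2(Wg,-\Lambda^2\beta)$$

for a constant vector $z$. As a function of $m$, the left side is a $C^1$ diffeomorphism with Lipschitz inverse. The right side belongs to $H^1$. Thus $m\in H^1$, and consequently $\beta\in H^3$.

Differentiate in a direction $v\in\mathbb R^d$ and pair with $\partial_vm$. Since $\nabla^2\psi\succeq0$,

$$\Lambda^2\langle\partial_vr,\partial_v\beta\rangle\le\langle\partial_vy,W(v-\partial_vy)\rangle\le\tfrac14\langle v,Wv\rangle .$$

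With $V=\nabla\beta$ and $D=\nabla r$, this says

$$V^\top D+D^\top V\preceq\frac W{2\Lambda^2}\qquad\text{almost everywhere.}\tag{3}$$

Taking traces and expectations gives

$$\sum_{\nu\neq0}\frac{|\nu|\,|r_\nu|^2}{\ell(\nu)}=\mathbb E\langle\nabla r,\nabla\beta\rangle\le\frac1{4\Lambda^2}.$$

This is the second tameness condition.

*Step 2: the operator norm.* Let $P_t=e^{-t\mathcal L}$, a product of Ornstein–Uhlenbeck Markov semigroups. Put

$$V_t=\nabla P_t\beta=(P_tV)e^{-tW^{-1}}.$$

Since $\beta\in H^3$, we have $(V-V_t)/t\to D$ in $L^2$ as $t\downarrow0$.

On symmetric matrix fields in $L^1(\gamma)$, define

$$\mathcal T_t\Gamma=e^{-tW^{-1}}(P_t\Gamma)\,e^{-tW^{-1}}.$$

This semigroup is strongly continuous, preserves $\preceq$, and decays exponentially. So $\mathcal R=\int_0^\infty\mathcal T_s\,ds$ is a bounded, order-preserving operator on $L^1$.

Take $\Gamma=V^\top V$. Jensen's inequality gives $\mathcal T_t\Gamma\succeq V_t^\top V_t$. Hence

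$$\frac1t\int_0^t\mathcal T_s\Gamma\,ds=\mathcal R\,\frac{\Gamma-\mathcal T_t\Gamma}t\ \preceq\ \mathcal R\,\frac{V^\top V-V_t^\top V_t}t .$$

Both sides converge in $L^1$ as $t\downarrow0$. By (3),

$$V^\top V\preceq\mathcal R(V^\top D+D^\top V)\preceq\frac1{2\Lambda^2}\int_0^\infty e^{-sW^{-1}}We^{-sW^{-1}}ds=\frac{W^2}{4\Lambda^2}.$$

Thus $U=VW^{-1}$ satisfies $\|U\|_{\rm op}\le1/(2\Lambda)$ almost everywhere. Finally, for every polynomial map $\varphi$,

$$\mathbb E\langle r,\varphi\rangle=\mathbb E\langle\mathcal L\beta,\varphi\rangle=\mathbb E\langle U,\nabla\varphi\rangle .$$

This is the first tameness condition. ∎

### A.4 Proof of Theorem 3.3

Fix $1\le d<n$ and $W$ as in Section 5, and let $\lambda=10^8L$. For $\psi\in\Psi$ and centered $m$, define the convex functional

$$F_\psi(m)=\mathbb E\psi(m)-\mathbb E\psi(\lambda\xi)+\|m_\parallel-g\|_W^2 .$$

If $m\le_{\rm cx}\lambda\xi$, then $F_\psi(m)\le\|m_\parallel-g\|_W^2$. Note also that $\|g\|_W=1$.

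*Step 1: the penalized values stay below $1/4$.* Fix $\psi$. For $j\ge0$, let $m^j$ attain

$$a_j=\min_m\big\{F_\psi(m)+4^j\|m_\perp\|_-^2\big\}.$$

Lemma 5.1, with $Ug=(g,0)$ and $\eta=1/100$, shows that $a_0\le2\cdot10^{-4}$.

By Lemma 5.4, $m^j_\perp$ is $\sigma_j$-tame with $\sigma_j=2^{-j-1}$. Apply Lemma 5.3 with $\delta_j=2^{-j/4}/100$ to obtain $q$, and put $p=(1-\delta_j)q/\delta_j$.

Since $L\sigma_j/\delta_j^4=\lambda/2$, we have $p\le_{\rm cx}\lambda\xi$. Also $\|p_\parallel\|_W\le\sigma_j\le1/2$. Hence $F_\psi(p)\le9/4$.

Now consider

$$m'=(1-\delta_j)m^j+\delta_jp=(1-\delta_j)(m^j+q).$$

It satisfies $\|m'_\perp\|_-\le2\sigma_j\delta_j=2^{-j}\delta_j$. Convexity and $F_\psi(m^j)\le a_j$ give

$$a_{j+1}\le(1-\delta_j)a_j+\tfrac94\delta_j+4\delta_j^2\le\max(a_j,0)+3\delta_j .$$

Since $\sum_j\delta_j<7/100$, it follows that $a_j<1/4$ for every $j$.

*Step 2: the leakage vanishes.* Strong convexity gives $\mathbb E\psi(m)\ge\psi(0)+c_\psi\mathbb E|m|^2$ for centered $m$, with some $c_\psi>0$. So $F_\psi$ is bounded below, $(m^j)$ is bounded in $L^2$, and $\|m^j_\perp\|_-\to0$.

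Every Hermite coefficient of $m^j_\perp$ therefore tends to zero. A weak subsequential limit has the form $(y,0)$, and weak lower semicontinuity gives $F_\psi(y,0)\le1/4$.

*Step 3: one vector works for all $\psi$.* Let $\mathcal B$ be the set of centered $y$ with $\|y-g\|_W\le1$. It is convex, weakly compact and contains $0$. By Jensen's inequality, any centered $y\notin\mathcal B$ has $F_\psi(y,0)>F_\psi(0,0)$. Step 2 therefore yields

$$\sup_{\psi\in\Psi}\ \min_{y\in\mathcal B}F_\psi(y,0)\le\tfrac14 .$$

Fan's (1953) minimax theorem allows the minimum and supremum to be exchanged when the function is convex and lower semicontinuous in a variable ranging over a compact convex set, and concave in the other variable. Here $F_\psi(y,0)$ is convex and weakly lower semicontinuous in $y$, and affine on the convex set $\Psi$. Hence a single $y\in\mathcal B$ satisfies $F_\psi(y,0)\le1/4$ for all $\psi\in\Psi$.

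Replace $\psi$ by $t\psi$. Letting $t\downarrow0$ gives $\|y-g\|_W\le1/2$. Letting $t\to\infty$ gives $\mathbb E\psi(y,0)\le\mathbb E\psi(\lambda\xi)$.

The last inequality extends to Lipschitz convex functions, by mollifying and adding $\varepsilon|\cdot|^2$. It then extends to all convex functions by monotone approximation. We conclude that

$$(y,0)/\lambda\le_{\rm cx}\xi,\qquad \mathbb E\langle y,Wy\rangle\ge\tfrac14 .\tag{4}$$

*Step 4: all matrices.* Let $S$ be a symmetric matrix with positive part $S_+$ of rank $d$. If $0<d<n$, work in an eigenbasis of $S$ with the positive eigenvalues first. Let $W$ be the diagonal matrix of these eigenvalues, divided by $\operatorname{tr}S_+$. By (4) and Lemma A.1,

$$\max_{M\in\mathcal M(\xi)}\operatorname{tr}(SM)\ \ge\ \frac{\operatorname{tr}S_+}{4\lambda^2}.$$

For $d=0$ or $d=n$, the same inequality follows from $M=0$ or $M=I$, respectively.

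The right side is the support function of $[0,I/(4\lambda^2)]$. Since $\mathcal M(\xi)$ is compact and convex, it contains this interval. As $\lambda=36\cdot10^8K^3$, the inclusion in the theorem follows. Multiplying an optimizer for $\operatorname{Spec}(\tau)$ by $1/(4\lambda^2)$ gives the bound on $\operatorname{Acc}(\tau)$. ∎

### A.5 Proof of Theorem 3.4

For part 2, take example (1) with $p=2/K^2$. Then $|\xi|\le K$, so Hoeffding's lemma gives Assumption 2.1, and $\operatorname{Acc}(0)\le2K^{-2}$. We now prove part 1.

*Step 1: a point set.* Let $N=\lceil\exp(d^{\alpha/2})\rceil$, and draw $y_1,\dots,y_N$ independently from $N(0,I_d)$. For a $j\times d$ standard Gaussian matrix, the largest singular value exceeds $\sqrt j+\sqrt d+t$ with probability at most $e^{-t^2/2}$. For $j\ge d$, the smallest is below $\sqrt j-\sqrt d-t$ with at most the same probability (Davidson & Szarek, 2001).

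Apply the first bound to every set of $j$ rows, with $t=2\sqrt{j\log(eN/j)}$. The total failure probability is at most $\sum_{j\ge1}e^{-j}<0.6$. Since $N/d\to\infty$, for large $d$ we can fix points such that $\frac14I\preceq\frac1N\sum_iy_iy_i^\top\preceq4I$ and

$$\frac1{\sqrt j}\,\|(y_i)_{i\in S}\|_{\rm op}\le\sqrt{d/j}+3\sqrt{\log(eN/j)}\qquad\text{whenever }|S|=j .\tag{5}$$

*Step 2: the law.* Let $J$ be uniform on $\{1,\dots,N\}$. Let $\varepsilon_0,\dots,\varepsilon_N$ be independent uniform signs, independent of $J$. Define

$$Y^0=\varepsilon_0y_J,\qquad A^0_i=\varepsilon_i+\sqrt d\,\big(\mathbf 1\{J=i\}-1/N\big),\quad 1\le i\le N .$$

The two blocks are centered and uncorrelated. Their covariances lie between $\frac14I$ and $4I$. Whiten each block to obtain $X=\xi=(Y,A)$. Then $\operatorname{Spec}(0)=d$.

*Step 3: the tails.* We have

$$\log N\le(1+\log j)\log(eN/j),\qquad (1+\log j)^{1/\alpha}\le2\sqrt j .$$

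Since $\sqrt d\le(\log N)^{1/\alpha}$, these give $\sqrt{d/j}\le2\log^{1/\alpha}(eN/j)$.

By (5), for a unit vector $v$, the $j$-th largest value of $|\langle v,y_i\rangle|$ is at most $5\log^{1/\alpha}(eN/j)$. Therefore

$$\Pr\big(|\langle v,Y^0\rangle|>5t\big)\le e^{1-t^\alpha}.$$

For a unit vector $v\in\mathbb R^N$, the $j$-th largest value of $\sqrt d\,|v_i|$ is at most $\sqrt{d/j}$. So $\sqrt d\,v_J$ satisfies the same tail bound. The rest of $\langle v,A^0\rangle$ is a Rademacher sum of variance one, plus a constant of size at most $\sqrt{d/N}\le1$. Whitening costs a factor of at most two. This proves the required moment bound with a universal constant.

*Step 4: invariance forces low accuracy.* Suppose $\mathbb E[A\mid Z]=0$. Then, for each $i$,

$$\Pr(J=i\mid Z)=\frac1N-\frac{\mathbb E[\varepsilon_i\mid Z]}{\sqrt d}\le\frac2{\sqrt d}.$$

Put $j=\lfloor\sqrt d/2\rfloor$. It follows that $\mathbb E[Y^0\mid Z]=\sum_iq_iy_i$ for a vector $q$ with $\|q\|_1\le1$ and $\|q\|_\infty\le1/j$. The extreme points of this set have exactly $j$ nonzero entries, each equal to $\pm1/j$. By (5) and $\alpha\ge1$,

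$$|\mathbb E[Y^0\mid Z]|\le\sqrt{d/j}+3\sqrt{\log(eN/j)}=O(d^{\alpha/4}).$$

After whitening, $\operatorname{acc}(Z)\le Cd^{\alpha/2}$. ∎
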